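# The price of convexity in high-dimensional two-sample tests under spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much power is available for comparing two $p$-variate normal means when the confidence region for their difference must be convex. The covariance matrix is spiked, its principal subspace is unknown, and the sample size satisfies $n=o(p)$. In units of the noise variance, a spike $\lambda_i$ leaves behind a variance $\kappa_i\approx p\lambda_i/(p+n\lambda_i)$ that no convex test can remove. For any number of spikes up to a fixed fraction of $n$, we find the separation boundary of convex tests. They can match the power available with a known principal subspace if and only if $\sum_i\kappa_i^2=o(p)$. For finitely many strong spikes, this is the condition $p=o(n^2)$. We also find the exact asymptotic maximin power in the main regimes, and attain it with a projection test whose level is guaranteed in finite samples. Earlier bounds were confined to tests based on a single quadratic form. The proofs rest on a dispersion inequality for convex perturbations of Gaussian quadratic forms.

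*Keywords:* convex confidence region, dispersive order, high dimension, maximin power, spiked covariance model

## 1. Introduction

For $k=1,2$, let $X_{k,1},\ldots,X_{k,n_k}$ be independent samples from $N_p(\mu_k,\Sigma)$, and consider the hypotheses

$$H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\neq\mu_2. \tag{1}$$

Put $n=n_1+n_2$, $N=n-2$ and $\tau=1/n_1+1/n_2$. Apart from the grand mean, the data consist of

$$Y=\tau^{-1/2}(\bar X_1-\bar X_2)\sim N_p(\theta,\Sigma),\qquad \theta=\tau^{-1/2}(\mu_1-\mu_2),$$

and a matrix $\mathbf X=(x_1,\ldots,x_N)$ of orthonormal within-sample contrasts. The $x_j$ are i.i.d. $N_p(0,\Sigma)$ and independent of $Y$.

We call a test of (1) *convex* if it accepts $H_0$ exactly when $Y\in K$, where $K$ is a closed convex set depending measurably on $\mathbf X$ and on an independent randomization $\zeta$. Inverting the test gives the convex confidence region $\bar X_1-\bar X_2-\sqrt\tau K$. We call the test *proper* if $0\in K$, so that equal sample means never lead to rejection.

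Hotelling's test is convex. With critical values computed from the residuals, so are the tests of Bai and Saranadasa (1996), Srivastava and Du (2008), Chen and Qin (2010), Chen et al. (2011), Lopes et al. (2011) and Cai et al. (2014). So is any rule that rejects when at least one member of a family of convex tests rejects. If $\Sigma$ is known, the restriction is harmless, because convex acceptance regions form a complete class (Birnbaum, 1955).

Wang and Xu (n.d.) studied (1) under the spiked model

$$\Sigma=\mathbf V\Lambda\mathbf V^T+\sigma^2\mathbf I_p,\qquad \Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_r),\quad \mathbf V^T\mathbf V=\mathbf I_r. \tag{2}$$

Their test projects $Y$ off the estimated principal subspace, and it is convex. For fixed $r$, it has the power available with known $\mathbf V$, provided that $p=o(n^2)$. We ask whether any convex region, of whatever shape, can do without this condition.

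Wang and Xu (2018, 2021) derived limit laws of projection statistics beyond $p=o(n^2)$. The closest work is Wang (2026), who found the asymptotic maximin power among tests that see $Y$ through one nonnegative quadratic form. His theorem has $r=o(n)$ equal spikes and allows unequal covariance matrices; he refers to a supplement for unequal spikes. He also showed that an indefinite quadratic form recovers the known-subspace power when $r=o(\sqrt n)$. Related negative weights occur in Aoshima and Yata (2018).

An indefinite form is a difference of two nonnegative ones. Thus a bound for one form does not determine what several forms, or other norms, can achieve. We show that the loss persists over all convex tests, and we allow $r$ to be proportional to $n$.

Section 2 gives the power bounds, and Section 3 gives a test that attains them. Section 4 contains examples, and Section 5 states what remains open. The proofs are in the appendices.

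## 2. Power bounds for convex tests

We take $\sigma^2=1$. This loses no generality, since the bounds allow the test to know $r$, $\Lambda$ and $\sigma^2$, while the test of Section 3 uses none of them. We write $z=\Phi^{-1}(1-\alpha)$ for a fixed $\alpha\in(0,1)$.

**Assumption 1.** *As $n\to\infty$, $p/n\to\infty$ and $\limsup r/n<1$. The number $r\ge1$ and the spikes $\lambda_1\ge\cdots\ge\lambda_r>0$ may otherwise depend on $n$ arbitrarily.*

Let $\Theta_n$ consist of the matrices $\mathbf V\Lambda'\mathbf V^T+\mathbf I_p$ with arbitrary $\mathbf V$ and with $\max_i|\lambda_i'/\lambda_i-1|\le(r/p)^{1/4}$. A test has *asymptotic level $\alpha$* if its size over $\Theta_n$ is at most $\alpha+o(1)$.

Like Wang and Xu (n.d.), we average power over the direction of the mean difference. Let $\beta_n(\rho)$ be the infimum over $\Sigma\in\Theta_n$ of the power when $\theta$ is uniform on the sphere $\|\theta\|^2=\rho$. If $\mathbf V$ is known and $\rho/\sqrt{2p}\to h_0$, the chi-squared test on its orthogonal complement has limiting power $\Phi(h_0-z)$.

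For convex tests, $\sqrt{2p}$ is replaced by a larger scale. Let $\mathbf F$ be an $r\times N$ standard normal matrix, and define

$$\kappa_i=\frac{p\lambda_i}{p+N\lambda_i},\qquad \Gamma=\Big(\Lambda^{-1}+\frac1p\mathbf F\mathbf F^T\Big)^{-1},\qquad s^2=2p+2\,\mathrm E\operatorname{tr}\Gamma^2 .$$

**Proposition 1.** *Under Assumption 1, $\mathrm E\operatorname{tr}\Gamma^2\asymp\sum_i\kappa_i^2$. If $r=o(n)$, then $s^2\sim2p+2\sum_i\kappa_i^2$. If $r/n\to y$ and $n\lambda_r/p\to\infty$, then*

$$s^2\sim 2p+\frac{2rp^2}{n^2(1-y)^3}.$$

Quantities equivalent to the $\kappa_i$ appear in the statistic of Wang and Xu (n.d.) as finite-sample corrections. The next result shows that they arise for every test.

**Proposition 2.** *Under Assumption 1, one can construct $\mathbf X$ and a $p\times r$ matrix $\hat{\mathbf B}$ jointly with $\mathbf F$ so that the following holds. Let $f\sim N_r(0,\mathbf I)$, $g\sim N_p(0,\mathbf I)$ and a uniform unit vector $\omega\in\mathbb R^p$ be independent of each other and of $(\mathbf X,\mathbf F,\hat{\mathbf B},\zeta)$. Put*

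$$Y_\rho=\hat{\mathbf B}f+w_\rho\,\omega,\qquad w_\rho=\|g\|\Big(1+\frac{f^T\Gamma f+\rho}{p}\Big)^{1/2}. \tag{3}$$

*Then any test of asymptotic level $\alpha$ rejects on $(\mathbf X,Y_0)$ with probability at most $\alpha+o(1)$. If $\rho=O(s)$, it rejects on $(\mathbf X,Y_\rho)$ with probability at least $\beta_n(\rho)-o(1)$.*

Since (3) is linear in $(f,w_\rho)$, a convex test accepts on a convex set of pairs $(f,w)$. The null data lie near the graph of a convex function of $f$, and the alternative raises this graph. The upper boundary of a convex set is concave, so it cannot follow the graph. The following inequality measures the resulting loss.

**Lemma 1.** *Let $\xi\sim N_d(0,\mathbf I)$ and let $\mathbf A\ne0$ be positive semidefinite. Suppose that $d=1$, or that every positive eigenvalue of $\mathbf A$ has multiplicity at least two. Let $c:\mathbb R^d\to(-\infty,\infty]$ be a convex Borel function that is bounded below. Denote by $H$ and $H_c$ the distribution functions of $\xi^T\mathbf A\xi$ and $\xi^T\mathbf A\xi+c(\xi)$. Then*

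$$H_c(t-h)\ \ge\ H\big(H^{-1}(H_c(t))-h\big),\qquad t\in\mathbb R,\ h>0. \tag{4}$$

In words, adding a convex function can only move the quantiles further apart. No symmetry of $c$ is needed. We are not aware of an earlier statement of this inequality.

Our first theorem holds for every configuration of spikes.

**Theorem 1.** *Under Assumption 1, let $\rho=o(s)$. Consider a test of asymptotic level $\alpha$ that is either*

(a) *convex, or*

(b) *an arbitrary function of $\mathbf X$, $\zeta$ and the decisions of a fixed number of proper convex tests.*

*Then $\limsup\beta_n(\rho)\le\alpha$.*

The next two theorems concern the boundary $\rho\asymp s$.

**Theorem 2.** *Under Assumption 1, suppose $\kappa_1=o(s)$ and $\rho/s\to h\in(0,\infty)$. Then every convex test of asymptotic level $\alpha$ satisfies*

$$\limsup\beta_n(\rho)\le\Phi(h-z).$$

Now suppose that $\kappa_i/s\to b_i$ for every $i\geq1$, where $\kappa_i=0$ for $i>r$, and that either $r=o(n)$ or $b_1=0$. With independent standard normal $Z_0,Z_1,\ldots$, let $G$ be the distribution function of

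$$W=\Big(1-2\sum_{i\ge1}b_i^2\Big)^{1/2}Z_0+\sum_{i\ge1}b_i(Z_i^2-1).$$

Define

$$\pi_h(a)=1-G\big(G^{-1}(1-a)-h\big),\qquad 0\le a\le1. \tag{5}$$

**Theorem 3.** *Under Assumption 1, suppose $r=o(n)$, $\kappa_i/s\to b_i$ for every $i$, and $\rho/s\to h\in(0,\infty)$. The following hold for every proper convex test of asymptotic level $\alpha$.*

(a) *If no positive value occurs exactly once among $b_1,b_2,\ldots$, then $\limsup\beta_n(\rho)\le\pi_h(\alpha)$.*

(b) *If $r=1$, then $\limsup\beta_n(\rho)\le\bar\pi_h(\alpha)$, where $\bar\pi_h$ is the least concave majorant of $\pi_h$.*

**Remark 1.** When $r=o(n)$, these bounds also hold if $\theta$ is uniform on the sphere in the orthogonal complement of $\mathbf V$; see the proof of Proposition 2. For $r=o(\sqrt n)$, Corollary 2 of Wang (2026) gives a nonconvex test with the known-subspace power against such alternatives. In that range, the whole loss is therefore caused by convexity.

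**Remark 2.** The class in Theorem 1 of Wang (2026) and the class of convex tests are not nested, since he allows any critical region for his single form. For $r\ge2$ equal spikes, his bound agrees with Theorem 3(a). Hence the best single form is optimal among all proper convex tests.

## 3. An optimal convex test

Let $\mathbf P$ be the projection onto the orthogonal complement of $x_1,\ldots,x_N$, and put $D_0=\|\mathbf PY\|^2$. Statistics of this kind are due to Zhao and Xu (2016) and Wang and Xu (2021). Wang (2026) calibrated such a statistic with reserved residuals.

No residuals need to be reserved. Define

$$d_j=\operatorname{dist}^2\big(x_j,\operatorname{span}\{x_i:i\ne j\}\big),\qquad k=\lfloor\alpha(N+1)\rfloor .$$

When $\mathbf X$ has full column rank, $d_j=1/[(\mathbf X^T\mathbf X)^{-1}]_{jj}$. The *leave-one-out test* rejects if $D_0$ exceeds the $k$th largest $d_j$, and never rejects if $k=0$. Its acceptance region is a cylinder, so it is proper and convex.

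**Proposition 3.** *The leave-one-out test has size at most $\alpha$ for all $n$, $p$ and $\Sigma$.*

The proof is an exchangeability argument of the kind used in predictive inference (Barber et al., 2021).

**Theorem 4.** *Under Assumption 1, the leave-one-out test has the following properties.*

(a) *If $\rho/s\to\infty$, then $\beta_n(\rho)\to1$.*

(b) *Suppose $\kappa_i/s\to b_i$ for every $i$, and either $r=o(n)$ or $b_1=0$. If $\rho/s\to h<\infty$, then $\beta_n(\rho)\to\pi_h(\alpha)$.*

Thus one nonrandomized test attains the bounds of Theorems 2 and 3(a) for all $h$ at once. The bound of Theorem 3(b) is attained by drawing the level of this test at random from two suitable values with mean $\alpha$.

**Corollary 1.** *Under Assumption 1, the separation boundary of convex tests is*

$$\|\mu_1-\mu_2\|^2\asymp\tau\Big(p+\sum_{i=1}^r\kappa_i^2\Big)^{1/2}.$$

*Moreover, let $\rho/\sqrt{2p}\to h_0\in(0,\infty)$. A convex test of asymptotic level $\alpha$ with $\liminf\beta_n(\rho)\ge\Phi(h_0-z)$ exists if and only if $\sum_i\kappa_i^2=o(p)$.*

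## 4. Examples

### 4.1. Finitely many spikes

Take the model of Wang and Xu (n.d.), with $r$ fixed, $\lambda_i\asymp p^\beta$ and $\beta\ge1/2$. Then $\kappa_i\asymp\min(p^\beta,p/n)$. By Corollary 1, their condition $p=o(n^2)$ is necessary for any convex test to reach the known-subspace power. If $n=O(p^{1-\beta})$, the boundary is $\tau p^\beta$. In that range, no convex test improves on the rate of their corrected Chen–Qin test.

If $n\lambda_r/p\to\infty$, as when $\beta\geq1$, all the $\kappa_i$ are asymptotic to $p/n$, even for unequal spikes. Theorem 3 then applies for every $r$ along any sequence on which $p/n^2$ has a limit in $[0,\infty]$. For instance, let $r=2$ and $p/n^2\to\infty$. Then $s\sim2p/n$ and $W+1$ is standard exponential. The best limiting power of a proper convex test is $\min(1,\alpha e^h)$, where $h=\lim n\rho/(2p)$.

### 4.2. Proportionally many spikes

Let $r/n\to y\in(0,1)$ and $n\lambda_r/p\to\infty$. By Theorems 2 and 4, the maximin power of convex tests at the boundary is

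$$\Phi\Big(\frac{\rho}{p}\sqrt{\frac{n(1-y)^3}{2y}}-z\Big)+o(1).$$

The required squared signal exceeds that for known $\mathbf V$ by a factor of order $\sqrt{p/n}$.

## 5. Concluding remarks

The separation boundary and the criterion in Corollary 1 hold for all spikes allowed by Assumption 1. The exact constant is less complete. When $\kappa_1\asymp s$, we have obtained it only for proper tests with $r=o(n)$, and for $r\ge2$ only when no positive $b_i$ occurs exactly once. The obstacle in the last case is that the $\chi_1^2$ density is not log-concave. We do not know whether $\bar\pi_h(\alpha)$ remains an upper bound there. Non-normal data and unequal covariance matrices are not covered.

## Appendix A. Proofs of the results in Section 2

Write $\ell_i(\cdot)$ for the $i$th largest eigenvalue, $\gamma$ for standard Gaussian measure, and $\varphi$ for its density. We use the following known facts.

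* The singular values of an $a\times b$ standard normal matrix, $a\le b$, lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
* Marginals of log-concave functions are log-concave. Also, nonnegative functions with $F_0((x+y)/2)^2\ge F_1(x)F_2(y)$ satisfy $(\int F_0)^2\ge\int F_1\int F_2$, which is the Prékopa–Leindler inequality (Prékopa, 1973).
* If $R_1,\ldots,R_m$ are independent with log-concave densities and $F$ is bounded and coordinatewise nondecreasing, then $\mathrm E[F(R)\mid\sum_jR_j=t]$ is nondecreasing in $t$ (Efron, 1965).

We also use that, for positive semidefinite matrices $\mathbf A_n$,

$$2\operatorname{tr}\mathbf A_n^2\to1\ \text{ and }\ \ell_i(\mathbf A_n)\to b_i\text{ for all }i\quad\Longrightarrow\quad \xi^T\mathbf A_n\xi-\operatorname{tr}\mathbf A_n\xrightarrow{\mathcal L}W. \tag{6}$$

To see this, separate a slowly growing number of leading terms and apply Lindeberg's theorem to the others.

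**Proof of Proposition 1.** Let $m_-=\min\{1,\ell_r(\mathbf F\mathbf F^T)/N\}$ and $m_+=\max\{1,\ell_1(\mathbf F\mathbf F^T)/N\}$. Since $\kappa_i^{-1}=\lambda_i^{-1}+N/p$,

$$\kappa_i/m_+\le\ell_i(\Gamma)\le\kappa_i/m_-. \tag{7}$$

We have $m_+=O_P(1)$. Proposition A.3 of Halko et al. (2011) gives, for $r\ge2$,

$$\Pr\Big(\ell_r(\mathbf F\mathbf F^T)^{-1/2}\ge \frac{te\sqrt N}{N-r+1}\Big)\le t^{-(N-r+1)}.$$

Hence $\mathrm E\,m_-^{-5}=O(1)$; for $r=1$, append a row to $\mathbf F$. The first claim follows from (7).

The gradient of $\operatorname{tr}\Gamma^2$ with respect to $\mathbf F$ is $-4\Gamma^3\mathbf F/p$. Moreover, $\mathbf F\mathbf F^T/p\preceq\Gamma^{-1}$ and $\kappa_1\le p/N$. The Gaussian Poincaré inequality therefore yields

$$\operatorname{Var}(\operatorname{tr}\Gamma^2)\le\frac{16}{p}\mathrm E\operatorname{tr}\Gamma^5=O(s^4/N).$$

Consequently,

$$(2p+2\operatorname{tr}\Gamma^2)/s^2\xrightarrow{P}1. \tag{8}$$

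If $r=o(n)$, then $m_\pm\to1$ in probability, and the second claim follows from (7) and (8).

If $n\lambda_r/p\to\infty$, then $\operatorname{tr}\Gamma^2=(1+o_P(1))p^2\operatorname{tr}(\mathbf F\mathbf F^T)^{-2}$. The Marchenko–Pastur law with ratio $y$ has inverse second moment $(1-y)^{-3}$, and $m_-$ is bounded away from zero with probability tending to one. This gives the third claim. □

We record two consequences:

$$s=o(p),\qquad \sqrt r\,s/p=O\big(\sqrt{r/p}+r/n\big). \tag{9}$$

**Proof of Proposition 2.** Let $\mathbf B$ be a $p\times r$ matrix with i.i.d. $N_r(0,\Lambda/p)$ rows, and put $\Sigma=\mathbf B\mathbf B^T+\mathbf I_p$. Uniformly in $i$, $\ell_i(\mathbf B^T\mathbf B)/\lambda_i=1+O_P(\sqrt{r/p})$. Hence $\Pr(\Sigma\in\Theta_n)\to1$. Generate the data as

$$\mathbf X=\mathbf B\mathbf F+\mathbf Z,\qquad Y=\mathbf Bf+\varepsilon+\theta,$$

where $\mathbf F,\mathbf Z,f,\varepsilon$ are independent with standard normal entries. The average size is then at most $\alpha+o(1)$. For $\theta$ uniform on the sphere, the average power is at least $\beta_n(\rho)-o(1)$.

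We may replace this law of $\theta$ by $N_p(0,\rho\mathbf I/p)$. In both cases $\varepsilon+\theta$ is spherical, and its squared norm is noncentral chi-squared given $\|\theta\|^2$. The noncentral densities $e_{p,t}$ satisfy $\partial_te_{p,t}=(e_{p+2,t}-e_{p,t})/2$. Their Poisson mixture representation gives

$$\|e_{p+2,t}-e_{p,t}\|_1\le\sup_{j\ge p}\mathrm E|\chi_j^2/j-1|\le\sqrt{2/p}.$$

Under the normal prior, $\mathrm E\big|\|\theta\|^2-\rho\big|\le\rho\sqrt{2/p}$. The replacement thus costs at most $\rho/(2p)=o(1)$ in total variation.

Given $(\mathbf X,\mathbf F)$, the rows of $\mathbf B$ are independent and normal with covariance $(p\Lambda^{-1}+\mathbf F\mathbf F^T)^{-1}=\Gamma/p$. Let $\hat{\mathbf B}$ be the conditional mean of $\mathbf B$. Then

$$Y\mid\mathbf X,\mathbf F,f\ \sim\ N_p\Big(\hat{\mathbf B}f,\ \Big(1+\frac{f^T\Gamma f+\rho}{p}\Big)\mathbf I_p\Big),$$

which is (3).

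For Remark 1, make the same replacement in dimension $p-r$. Given $\mathbf B$, the two normal priors produce covariance matrices for $Y$ that dominate $\mathbf I_p$ and differ by at most $2\sqrt r\rho/p$ in Frobenius norm. By (9), the total variation distance tends to zero when $r=o(n)$. □

**Proof of Lemma 1.** We rearrange one coordinate at a time. This resembles the symmetrization of Ehrhard (1983), with centered intervals in place of half-lines.

*Step 1.* In one dimension, let $Q(x)=ax^2+c(x)$ with $a\ge0$, and define

$$Q^*(v)=\inf\{t:\gamma(Q\le t)\ge\gamma([-v,v])\},\qquad v>0.$$

Then $Q^*(|\xi|)$ has the same law as $Q(\xi)$. We claim that $Q^*(v)-av^2$ is nondecreasing. This is clear for $a=0$, so let $a>0$.

For fixed $x_0$, define $V(b)$ by $\gamma([x_0-b,x_0+b])=\gamma([-V(b),V(b)])$. The two tail probabilities of the first interval have average $\Phi(-V(b))$. Since $\varphi\circ\Phi^{-1}$ is concave,

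$$V'(b)=\frac{\varphi(x_0-b)+\varphi(x_0+b)}{2\varphi(V(b))}\le1.$$

As $V(0)=0$, we have $V(b)\le b$, and so $b^2-V(b)^2$ is nondecreasing.

Suppose $t=Q^*(v)<\infty$. The set $\{Q\le t\}$ is an interval with endpoints $x_0\pm b$, where $V(b)\ge v$. In its interior, convexity of $c$ gives

$$Q(x)\le t-a\{b^2-(x-x_0)^2\}.$$

Let $0<v'<v$ and $\delta=v^2-v'^2$. Then $\{Q\le t-a\delta\}$ contains the interval with endpoints $x_0\pm\sqrt{b^2-\delta}$, and

$$V\big(\sqrt{b^2-\delta}\big)^2\ge V(b)^2-\delta\ge v'^2.$$

Thus $Q^*(v')\le t-a\delta$, which proves the claim.

*Step 2.* We may take $\mathbf A=\operatorname{diag}(a_1,\ldots,a_d)$. For fixed $x'=(x_2,\ldots,x_d)$, apply Step 1 to $Q_{x'}(x_1)=a_1x_1^2+c(x_1,x')$, and put

$$c_1(v,x')=Q_{x'}^*(v)-a_1v^2.$$

This function is measurable, bounded below and nondecreasing in $v$. For fixed $v$ it is convex in $x'$. Indeed, the epigraph of $x'\mapsto Q^*_{x'}(v)$ is

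$$\{(x',t):\gamma(Q_{x'}\le t)\ge\gamma([-v,v])\},$$

and $\gamma(Q_{x'}\le t)$ is log-concave in $(x',t)$ by Prékopa's theorem.

Repeat the operation in $x_2$ with $v$ fixed, and continue through all coordinates. Rearrangement preserves pointwise inequalities, so it preserves the monotonicity already obtained. We arrive at a coordinatewise nondecreasing $\tilde c$ such that

$$\xi^T\mathbf A\xi+c(\xi)\overset{\mathcal L}{=}S+\tilde c(|\xi_1|,\ldots,|\xi_d|),\qquad S=\xi^T\mathbf A\xi .$$

*Step 3.* For $d=1$, (4) is now immediate. Otherwise, write $S=\sum_jR_j$, where $R_j$ is the contribution of the $j$th positive eigenspace. The $R_j$ are independent gamma variables with shape at least one, so their densities are log-concave.

Condition on the direction of $\xi$ within each positive eigenspace and on its component in the kernel. These are independent of the $R_j$, and given them $\tilde c$ is nondecreasing in each $R_j$. By Efron's theorem, the conditional law of $\tilde c$ given $S=x$ is stochastically nondecreasing in $x$.

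Using conditional quantiles, we may therefore represent $(S,\tilde c)$ as $(S,b(S,U))$. Here $U$ is an independent uniform variable and $b(\cdot,U)$ is nondecreasing. Let $\hat t=\sup\{x>0:x+b(x,U)\le t\}$, with $\sup\emptyset=0$. If $0<x<\hat t-h$, then $x+b(x,U)\le t-h$. Hence

$$H_c(t)=\mathrm E\,H(\hat t),\qquad H_c(t-h)\ge\mathrm E\,H(\hat t-h).$$

The density $H'$ is log-concave, so $H'(x-h)/H'(x)$ is nondecreasing. Thus $a\mapsto H(H^{-1}(a)-h)$ is convex, and Jensen's inequality gives (4). □

The next lemma needs no condition on multiplicities. For affine $c$, bounds of this type are in Götze et al. (2019).

**Lemma 2.** *There is an absolute constant $C$ such that, for all positive semidefinite $\mathbf A\neq0$, all $c$ as in Lemma 1 and all $\epsilon>0$,*

$$\sup_t\Pr\big(t-\epsilon<\xi^T\mathbf A\xi+c(\xi)\le t\big)\le C\big(\epsilon/\|\mathbf A\|_F\big)^{1/2}.$$

*Proof.* Take $\|\mathbf A\|_F=1$ and $\mathbf A$ diagonal with entries $a_1\ge a_2\ge\cdots$. If $a_1^2\ge1/10$, condition on $\xi_2,\ldots,\xi_d$. Lemma 1 with $d=1$ bounds the probability by $\sup_t\Pr(t-\epsilon<a_1\xi_1^2\le t)\le\sqrt{\epsilon/a_1}$.

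Otherwise, let $\mathbf A^\circ=\operatorname{diag}(a_2,a_2,a_4,a_4,\ldots)$, with last entry zero if $d$ is odd. Then $\operatorname{tr}(\mathbf A^\circ)^2\ge1-a_1^2\ge9/10$. The form $\xi^T(\mathbf A-\mathbf A^\circ)\xi$ is convex and can be absorbed into $c$. By concavity of the logarithm, the characteristic function of $\xi^T\mathbf A^\circ\xi$ has modulus

$$\prod_i\big(1+4(a_i^\circ)^2t^2\big)^{-1/4}\le(1+2t^2/5)^{-9/4}.$$

Its density is thus bounded by an absolute constant. Lemma 1 bounds the probability by $\min(1,C\epsilon)$. □

**Lemma 3.** *Fix $h,\epsilon>0$. Let $\mathbf A=\mathbf A_n$ be positive semidefinite with $2\operatorname{tr}\mathbf A^2\to1$ and $\|\mathbf A\|\to0$, and put $q(x)=x^T\mathbf Ax-\operatorname{tr}\mathbf A$. For a Borel set $\mathcal E$, let $\mathcal M$ be the set of midpoints $(x+y)/2$ with $x,y\in\mathcal E$ and*

$$\Big|\frac{q(x)+q(y)}2-q\Big(\frac{x+y}2\Big)-h\Big|\le\epsilon .$$

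*Then $\gamma(\mathcal M)\ge\Phi\big(\Phi^{-1}(\gamma(\mathcal E))-h\big)-o(1)$, uniformly in $\mathcal E$.*

*Proof.* Put $a_*=\Phi(\Phi^{-1}(\gamma(\mathcal E))-h)$. Let $\eta\sim N(0,2h\mathbf A)$ and $J(\eta)=\gamma(\mathcal E-\eta)$. Then $\mathrm E\,J(\eta)$ is the probability of $\mathcal E$ under $N(0,\mathbf I+2h\mathbf A)$.

Under $\gamma$, the log-likelihood ratio of this law is

$$\sum_i\Big\{\frac{ha_i\xi_i^2}{1+2ha_i}-\frac12\log(1+2ha_i)\Big\}\xrightarrow{\mathcal L}N(-h^2/2,h^2),$$

where the $a_i$ are the eigenvalues of $\mathbf A$. The Neyman–Pearson lemma gives $\mathrm E\,J(\eta)\ge a_*-o(1)$.

The function $J$ is 1-Lipschitz, so $\operatorname{Var}J(\eta)\le2h\|\mathbf A\|\to0$. Also $\eta^T\mathbf A\eta\to h$ in probability. We can therefore fix nonrandom vectors $\eta$ with $\eta^T\mathbf A\eta\to h$ and $J(\pm\eta)\ge a_*-o(1)$.

Let $\mathcal M_D$ be the set of midpoints of $x'\in\mathcal E-\eta$ and $y'\in\mathcal E+\eta$ with $\|x'-y'\|\le D$. As in Maurey (1991), use the identity

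$$\varphi\Big(\frac{x'+y'}2\Big)=\{\varphi(x')\varphi(y')\}^{1/2}e^{\|x'-y'\|^2/8}.$$

The Prékopa–Leindler inequality applies to $(\mathbf 1_{\mathcal M_D}+e^{-D^2/8})\varphi$ and $\mathbf 1_{\mathcal E\mp\eta}\varphi$. It yields

$$\gamma(\mathcal M_D)\ge a_*-e^{-D^2/8}-o(1).$$

The points $x=x'+\eta$ and $y=y'-\eta$ lie in $\mathcal E$ and have the same midpoint as $x'$ and $y'$. For fixed $D$,

$$\frac{q(x)+q(y)}2-q\Big(\frac{x+y}2\Big)=\Big\|\mathbf A^{1/2}\Big(\eta+\frac{x'-y'}2\Big)\Big\|^2\to h$$

uniformly. Hence $\mathcal M_D\subset\mathcal M$ for large $n$. Let $D\to\infty$. □

**Common part of the proofs of Theorems 1–3.** Work in the model (3), and let $\mathcal G$ be generated by $(\mathbf X,\mathbf F,\zeta,\omega)$. Given $\mathcal G$, the set

$$\mathcal C=\{(f,w):\hat{\mathbf B}f+w\omega\in K\}$$

is closed and convex. It contains the origin if the test is proper. Define

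$$\xi=(f,g),\quad \mathbf A=s^{-1}\operatorname{diag}(\Gamma,\mathbf I_p),\quad q=\xi^T\mathbf A\xi-\operatorname{tr}\mathbf A,\quad m=p+\operatorname{tr}\Gamma .$$

By (8), $2\operatorname{tr}\mathbf A^2\to1$ in probability. We have

$$w_\rho^2-m=sq+\rho+(\|g\|^2/p-1)(f^T\Gamma f+\rho).$$

For $\rho=O(s)$, the last term is $O_P(s\sqrt{r/p})=o_P(s)$, because $\operatorname{tr}\Gamma\le\sqrt r\|\Gamma\|_F$. Introduce the affine coordinate $T=2\sqrt m(w-\sqrt m)/s$. Since $s=o(p)$, its value at $w_\rho$ satisfies

$$T_\rho=q+\rho/s+o_P(1). \tag{10}$$

Let $M\to\infty$ so slowly that $\Pr(T_{2Ms}\ge M)\to1$. If $r=o(n)$, require also that $M\sqrt r\,s/p\to0$, as (9) permits.

Let $l(f)$ and $u(f)$ be the lower and upper endpoints, in the coordinate $T$, of the section of $\mathcal C\cap\{T\le M\}$ over $f$. For an empty section, set $l=\infty$ and $u=-\infty$. Then $-u$ is convex and bounded below. For $\rho=O(s)$, with probability tending to one,

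$$Y_\rho\in K\iff l(f)\le T_\rho\le u(f). \tag{11}$$

For a proper test we need one more estimate. Given $0\le\rho<\rho'$, let $\mathcal B(\rho,\rho')$ be the event that $(f,w_\rho)\notin\mathcal C$ but $(f,w)\in\mathcal C$ for some $w\in(w_\rho,w_{\rho'}]$. We claim that

$$\Pr(\mathcal B(\rho,\rho'))\le\sqrt r\,\rho'/p. \tag{12}$$

Condition on $\mathcal G$, $g$ and $v=f/\|f\|$, and regard $w_\rho$ as a function of $R=\|f\|$. Suppose that $R_1<R_2$ both belong to the event. The section of $\mathcal C$ over $R_1v$ lies entirely above $w_\rho(R_1)$. Since $0\in\mathcal C$, this section contains $(R_1/R_2)w$ for some $w\le w_{\rho'}(R_2)$. Therefore

$$w_\rho(R_1)/R_1<w_{\rho'}(R_2)/R_2.$$

On squaring, the terms $v^T\Gamma v$ cancel, leaving $R_2^2/R_1^2<(p+\rho')/(p+\rho)$. The event thus confines $\log R^2$ to an interval of length at most $\rho'/p$. By Stirling's inequality, the density of $\log\chi_r^2$ is at most $\sqrt r$. This proves (12).

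**Proof of Theorem 1.** Since $T_0\le T_\rho$, (10), (11) and Lemma 2 give, for every $\epsilon>0$,

$$\begin{aligned}\Pr(Y_0\in K,\ Y_\rho\notin K)&\le\Pr(T_0\le u<T_\rho)+o(1)\\&\le\Pr(|q-u|<\epsilon)+o(1)\le C\sqrt\epsilon+o(1).\end{aligned}$$

The left side therefore tends to zero, and Proposition 2 proves (a).

For a proper test, (9) and (12) also give $\Pr(Y_0\notin K,\ Y_\rho\in K)\le\sqrt r\rho/p\to0$. The coupling (3) is the same for all tests. Hence any fixed number of proper convex tests make the same decisions on $Y_0$ and $Y_\rho$ with probability tending to one. This proves (b). □

**Proof of Theorem 2.** By (7), $\|\mathbf A\|\to0$ in probability. Fix $0<\epsilon<h/4$. Given $\mathcal G$, put

$$\mathcal E=\{\xi:\ l\le T_0\le u,\ |T_0-q|\le\epsilon\}.$$

Then $\mathrm E\,\gamma(\mathcal E)\ge1-\alpha-o(1)$. Apply Lemma 3 with $h-4\epsilon$ in place of $h$.

By convexity of $\mathcal C\cap\{T\le M\}$, the interval $[l,u]$ at a midpoint of $x,y\in\mathcal E$ contains $\{T_0(x)+T_0(y)\}/2$. On $\mathcal M$, this number can be chosen within $2\epsilon$ of $q+h-4\epsilon$. Since $a\mapsto\Phi(\Phi^{-1}(a)-h+4\epsilon)$ is increasing and convex, Jensen's inequality gives

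$$\Pr(l\le q+h-2\epsilon,\ u\ge q+h-6\epsilon)\ge\Phi(z-h+4\epsilon)-o(1).$$

By Lemma 2,

$$\Pr(q+h-6\epsilon\le u<q+h+\epsilon)\le C\sqrt\epsilon+o(1).$$

Together with (10) and (11), these bounds give

$$\Pr(Y_\rho\in K)\ge\Phi(z-h+4\epsilon)-C\sqrt\epsilon-o(1).$$

Let $\epsilon\downarrow0$ and apply Proposition 2. □

**Proof of Theorem 3.** Suppose $T_\rho\le u$ and $Y_\rho\notin K$. Then either $T_{2Ms}<M$ or $\mathcal B(\rho,2Ms)$ occurs. By (12) and the choice of $M$,

$$\Pr(Y_\rho\in K)\ge\Pr(T_\rho\le u)-o(1). \tag{13}$$

Also, $\Pr(T_0\le u)\ge1-\alpha-o(1)$ by (11), and $\ell_i(\mathbf A)\to b_i$ in probability by (7).

We next find $\mathbf A^\circ$ with $\|\mathbf A-\mathbf A^\circ\|_F=o_P(1)$ for which (4) holds with $c=-u$.

In case (a), take $j=0$ or an index with $b_j>b_{j+1}$. Replace the first $j$ eigenvalues of $\mathbf A$ by $b_1,\ldots,b_j$, and pair the others as in Lemma 2. The resulting matrix satisfies the multiplicity condition, and

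$$\|\mathbf A-\mathbf A^\circ\|_F^2\le b_{j+1}^2+o_P(1).$$

Take $j$ to be the number of positive $b_i$ if this is finite. Otherwise let $j\to\infty$ slowly.

In case (b), take $\mathbf A^\circ=\mathbf A$. By Step 1 of Lemma 1, $\Gamma f^2/s-u(f)$ has the law of $S+\tilde c(S)$, where $S=\Gamma f^2/s$ and $\tilde c$ is nondecreasing. Its quantile differences are thus at least those of $S$. This ordering is preserved by adding an independent variable with a log-concave density (Lewis and Thompson, 1981), here $\|g\|^2/s$. Infinite values of $\tilde c$ are handled by truncation and passage to the limit. Hence (4) holds again.

In both cases, $q^\circ=\xi^T\mathbf A^\circ\xi-\operatorname{tr}\mathbf A^\circ=q+o_P(1)$. By (6), its conditional distribution function converges uniformly to $G$, in probability. Put

$$\psi_h(a)=G(G^{-1}(a)-h),\qquad a_n=\Pr(q^\circ-u\le\epsilon\mid\mathcal G).$$

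Then $\mathrm E\,a_n\ge1-\alpha-o(1)$. By (4), (10) and (13),

$$\Pr(Y_\rho\in K)\ge\Pr(q^\circ-u\le-h-\epsilon)-o(1)\ge\mathrm E\,\psi_{h+2\epsilon}(a_n)-o(1).$$

As $\epsilon\downarrow0$, $\psi_{h+2\epsilon}\to\psi_h$ uniformly. Jensen's inequality, applied to the greatest convex minorant of $\psi_h$, now gives $\limsup\beta_n(\rho)\le\bar\pi_h(\alpha)$.

In case (a), the law of $W$ is a nondegenerate weak limit of log-concave laws. It therefore has a log-concave density, so $\psi_h$ is convex and $\bar\pi_h=\pi_h$. □

## Appendix B. Proofs of the results in Section 3

**Proof of Proposition 3.** For $j\ge1$, let $D_j$ be the squared distance from $x_j$ to the span of $Y$ and the other residuals. Then $D_j\le d_j$, and under $H_0$ the variables $D_0,\ldots,D_N$ are exchangeable. Rejection implies that fewer than $k$ of the other variables are at least as large as $D_0$. At most $k$ of the $N+1$ indices can have this property. The size is therefore at most $k/(N+1)\le\alpha$. □

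**Proof of Theorem 4.** Take any sequence $\Sigma\in\Theta_n$, and write $\mathbf X=\mathbf B\mathbf F+\mathbf Z$ with $\mathbf B=\mathbf V\Lambda'^{1/2}$. The Gram matrix of $(\mathbf V,\mathbf Z/\sqrt p)$ differs from the identity by $O_P(\sqrt{n/p})$ in operator norm. Hence, uniformly in $v\in\mathbb R^r$,

$$\begin{aligned}v^T\mathbf B^T\mathbf P\mathbf Bv&=\min_b\|\mathbf B(v-\mathbf Fb)-\mathbf Zb\|^2\\&=(1+o_P(1))\min_b\big\{(v-\mathbf Fb)^T\Lambda(v-\mathbf Fb)+p\|b\|^2\big\}\\&=(1+o_P(1))\,v^T\Gamma v .\end{aligned}$$

Put $\Omega=\Sigma^{1/2}\mathbf P\Sigma^{1/2}$. Its nonzero eigenvalues are $1+\ell_i(\mathbf B^T\mathbf P\mathbf B)$ for $i\le r$, together with $p-N-r$ ones. By (7) and (8),

$$2\operatorname{tr}\Omega^2/s^2\xrightarrow{P}1,\qquad \operatorname{tr}\Omega=O_P(p). \tag{14}$$

Under the conditions of (b), also $\ell_i(\Omega)/s\to b_i$ in probability.

Write $Y=y+\theta$. Since $\theta$ is uniform on its sphere, $\theta^T\mathbf P\theta=\rho(1+o_P(1))$. Moreover,

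$$\mathrm E[(\theta^T\mathbf Py)^2\mid\mathbf X,y]=\rho\|\mathbf Py\|^2/p=O_P(\rho).$$

It follows that

$$D_0-\operatorname{tr}\Omega=(y^T\mathbf Py-\operatorname{tr}\Omega)+\rho+o_P(s+\rho). \tag{15}$$

The first term on the right is $O_P(s)$. In case (b), (6) shows that $(D_0-\operatorname{tr}\Omega)/s$ converges in law to $W+h$.

It remains to locate the critical value. Let $\mathbf P',\Omega'$ be computed without $x_1$, and $\mathbf P'',\Omega''$ without $x_1,x_2$. Then $\Omega'-\Omega$ is positive semidefinite of rank one, with trace

$$\frac{x_1^T\mathbf P'\Sigma\mathbf P'x_1}{x_1^T\mathbf P'x_1}.$$

The numerator has conditional mean $\operatorname{tr}\Omega'^2$. This is $O_P(s^2)$ by (14) for $N-1$ residuals and Proposition 1. The denominator is stochastically at least $\chi^2_{p-N}$. The trace is therefore $O_P(s^2/p)=o_P(s)$. The same argument applies to $\Omega''-\Omega'$, so $\Omega''-\Omega$ has trace norm $o_P(s)$.

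In the same way,

$$d_1=x_1^T\mathbf P''x_1-\frac{(x_1^T\mathbf P''x_2)^2}{x_2^T\mathbf P''x_2}=x_1^T\mathbf P''x_1+o_P(s),$$

and likewise for $d_2$. Given $\mathbf P''$, the two leading terms are i.i.d. with mean $\operatorname{tr}\Omega''$ and variance $2\operatorname{tr}\Omega''^2$.

Thus the exchangeable variables $(d_j-\operatorname{tr}\Omega)/s$ are bounded in probability. Markov's inequality, applied to the fraction of them exceeding a large constant, shows that the critical value is at most $\operatorname{tr}\Omega+O_P(s)$. With (15), this proves (a).

In case (b), any two of these variables converge jointly to independent copies of $W$. Their empirical distribution function at $t$ therefore has mean tending to $G(t)$ and variance tending to zero. Since $G$ is continuous and strictly increasing on its support, the critical value equals

$$\operatorname{tr}\Omega+sG^{-1}(1-\alpha)+o_P(s).$$

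This proves (b). □

**Proof of Corollary 1.** The separation boundary follows from Proposition 1 and Theorems 1 and 4(a). If $\sum_i\kappa_i^2=o(p)$, then $s\sim\sqrt{2p}$ and $b_1=0$, so Theorem 4(b) gives the power $\Phi(h_0-z)$.

Conversely, suppose $\sum_i\kappa_i^2\ne o(p)$. Pass to a subsequence along which $\sqrt{2p}/s\to\nu\in[0,1)$. If $\nu=0$, Theorem 1 applies. So let $\nu>0$, and put

$$q_1=\frac{f^T\Gamma f-\operatorname{tr}\Gamma}{s},\qquad L=\frac{l-q_1}{\nu},\qquad U=\frac{u-q_1}{\nu}.$$

The variable $(\|g\|^2-p)/\sqrt{2p}$ is asymptotically standard normal and independent of $(L,U)$. By (10) and (11), the acceptance probabilities on $Y_0$ and $Y_\rho$ are, up to $o(1)$,

$$\mathrm E\int_{[L,U]}\varphi(x)\,dx\qquad\text{and}\qquad \mathrm E\int_{[L,U]}\varphi(x-h_0)\,dx .$$

Let $\Delta(x)=\varphi(x)\varphi(z-h_0)/\varphi(z)-\varphi(x-h_0)$. This function is positive for $x<z$ and negative for $x>z$. If the test had asymptotic level $\alpha$ and limiting power at least $\Phi(h_0-z)$, then

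$$\mathrm E\int_{[L,U]}\Delta(x)\,dx\ge\int_{-\infty}^z\Delta(x)\,dx-o(1).$$

The sign pattern of $\Delta$ would force $U\to z$ in probability. However, $2\|\Gamma/s\|_F^2\to1-\nu^2>0$ in probability. Lemma 2, with $\mathbf A=\Gamma/s$ and $c=-u$, then gives

$$\limsup\Pr(|U-z|<\epsilon)\le C_\nu\sqrt\epsilon$$

for every $\epsilon>0$. This is a contradiction. □

## References

Aoshima, M., Yata, K., 2018. Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statistica Sinica 28, 43–62.

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Barber, R.F., Candès, E.J., Ramdas, A., Tibshirani, R.J., 2021. Predictive inference with the jackknife+. The Annals of Statistics 49, 486–507.

Birnbaum, A., 1955. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. The Annals of Mathematical Statistics 26, 21–36.

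Cai, T.T., Liu, W., Xia, Y., 2014. Two-sample test of high dimensional means under dependence. Journal of the Royal Statistical Society, Series B 76, 349–372.

Chen, L.S., Paul, D., Prentice, R.L., Wang, P., 2011. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. Journal of the American Statistical Association 106, 1345–1360.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland, pp. 317–366.

Efron, B., 1965. Increasing properties of Pólya frequency functions. The Annals of Mathematical Statistics 36, 272–279.

Ehrhard, A., 1983. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica 53, 281–301.

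Götze, F., Naumov, A., Spokoiny, V., Ulyanov, V., 2019. Large ball probabilities, Gaussian comparison and anti-concentration. Bernoulli 25, 2538–2563.

Halko, N., Martinsson, P.G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review 53, 217–288.

Lewis, T., Thompson, J.W., 1981. Dispersive distributions, and the connection between dispersivity and strong unimodality. Journal of Applied Probability 18, 76–90.

Lopes, M., Jacob, L., Wainwright, M.J., 2011. A more powerful two-sample test in high dimensions using random projection, in: Advances in Neural Information Processing Systems 24, pp. 1206–1214.

Maurey, B., 1991. Some deviation inequalities. Geometric and Functional Analysis 1, 188–197.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335–343.

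Srivastava, M.S., Du, M., 2008. A test for the mean vector with fewer observations than the dimension. Journal of Multivariate Analysis 99, 386–402.

Wang, P., 2026. When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R., Xu, X., n.d. High-dimensional two-sample test under spiked covariance. Manuscript.

Wang, R., Xu, X., 2018. On two-sample mean tests under spiked covariances. Journal of Multivariate Analysis 167, 225–249.

Wang, R., Xu, X., 2021. Least favorable direction test for multivariate analysis of variance in high dimension. Statistica Sinica 31.

Zhao, J., Xu, X., 2016. A generalized likelihood ratio test for normal mean when $p$ is greater than $n$. Computational Statistics & Data Analysis 99, 91–104.
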